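# Infill Collapse of Kronecker-Structured Projections of Matérn Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kronecker-structured sparse inverse Cholesky (KSIC) method replaces a tensor covariance by its Kullback–Leibler projection onto a family of Kronecker products. We ask what this projection returns when the target is a Matérn field sampled ever more densely on a fixed domain. We show that it degenerates under full conditioning, where it is the population version of the separable maximum likelihood estimator, and whenever its sparse steps are accurate up to a constant factor. On a $p_1\times\cdots\times p_K$ design, the largest fitted eigenvalue has order $p_1+\cdots+p_K$, whereas the true one has order $p_1\cdots p_K$. For space–time data we determine the order of every eigenvalue of both factors: either one factor is spectrally equivalent to white noise, or the fitted variance tends to zero. For two gridded modes of equal dimension and full conditioning, the factors have power-law spectra, with exponents that solve a gamma-function equation in the aspect ratio of the grid. Finally, we find the efficiency of the nested KSIC estimator of a variance parameter. It is unbiased, but it loses a logarithmic factor on square grids and a polynomial factor on cubic grids.

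## 1 Introduction

### 1.1 Kronecker Surrogates for Densely Sampled Fields

Climate output, images and volumetric scans are observed on product designs, so they form tensors. A Kronecker product is a convenient covariance for such data, and its factors are commonly read as the spatial and temporal covariances of the process. The standard covariance of spatial statistics, the Matérn, is not a Kronecker product.

Zhan and Katzfuss (2026) connect the two. Their KSIC projection maps any covariance to the closest Kronecker product, in forward Kullback–Leibler (KL) divergence, among those with sparse inverse Cholesky factors. They propose fitting nonseparable families such as the Matérn through this projection. Larger conditioning sets remove the error due to sparsity, and they argue that the remaining optimal Kronecker surrogate keeps most of the correlation of many spatial processes.

This leads to our question: *what is the optimal Kronecker surrogate of a Matérn field?* One might expect a product of two Matérn-like kernels that stabilizes as the design is refined. We show instead that the range, smoothness and variance of the surrogate are governed by the sampling design.

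### 1.2 Limitations of Existing Theory

Most theory for *separable likelihoods* assumes that the truth is separable. This includes the sample-complexity bounds of Franks et al. (2026) and He and Cheng (2026), the infill results of Ying (1993) and Loh (2005), and the infill theorem in the appendix of Zhan and Katzfuss (2026). M. L. Stein (2005) explains why separable covariances have unnatural local behavior, but does not identify the model that a separable likelihood selects.

The closest work concerns the *Kronecker covariance* of Hoff et al. (2023), which is the KSIC projection with two modes and full conditioning. They establish its uniqueness, equivariance and continuity in fixed dimension. It is defined by a nonlinear system of matrix equations, and we know of no earlier description of its solution for a nonseparable Matérn covariance.

A third line of work studies *other separable approximations*. Genton (2007) minimizes Frobenius distance, Hirano (2012) uses a separable working covariance in regression, and Sarkar and Chung (2026) build Kronecker approximations for inverse problems. These results do not describe the KL projection.

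### 1.3 Contributions

1. **A conservation law.** For any number of modes and any quasi-uniform product design, the fitted factors together have only the spectral decay of a single marginal covariance (Theorem 1).
2. **Whitening.** When the modes have different effective dimensions, one factor receives all the decay at each scale and the others are flat (Theorem 2). A related conclusion holds for a banded temporal factor of any bandwidth (Proposition 2).
3. **Exact exponents.** Two modes of equal dimension share the decay, in proportions given by an explicit equation (Theorem 3).
4. **Parametric efficiency.** We determine the order of the variance of the nested estimator of a scale parameter (Theorem 4).

Section 2 sets up the problem, Section 3 states the results, and Section 4 applies them to common designs. Section 5 concludes, and Appendix A contains the proofs.

## 2 Preliminaries and Background

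### 2.1 The KSIC Projection

Let $K\ge2$, $p=\prod_kp_k$, $p_{-k}=p/p_k$ and $p_{\max}=\max_kp_k$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. Given a positive definite $p\times p$ target $\Sigma$ and a candidate $\hat\Sigma=\bigotimes_k\Sigma_k$, the *pseudo-covariance* $\tilde\Sigma_k$ is the symmetric matrix defined by
$$
v^\top\tilde\Sigma_kv=\frac1{p_{-k}}\operatorname{tr}\big\{\Sigma\,(\Sigma_1^{-1}\otimes\cdots\otimes vv^\top\otimes\cdots\otimes\Sigma_K^{-1})\big\},\tag{1}
$$
with $vv^\top$ in position $k$. It is linear in $\Sigma$ and monotone in the Loewner order.

The KSIC projection minimizes $\mathrm{KL}(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\hat\Sigma))$ over $\Sigma_k=(L_kL_k^\top)^{-1}$, where each $L_k$ is triangular with a prescribed sparsity pattern. It is computed by block coordinate descent (BCD). At a minimizer, and at any BCD fixed point, each $\Sigma_k$ is the sparse inverse Cholesky approximation (Vecchia, 1988; Schäfer et al., 2021) of $\tilde\Sigma_k$; see Zhan and Katzfuss (2026, Proposition 1).

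We call $\hat\Sigma$ **$\eta$-balanced** if
$$
\eta^{-1}\tilde\Sigma_k\preceq\Sigma_k\preceq\eta\,\tilde\Sigma_k,\qquad k=1,\dots,K.
$$
At a fixed point, $\eta\ge1$ measures the accuracy of the mode-wise sparse approximations. Under full conditioning, $\eta=1$. The projection is then unique, because the objective is strictly geodesically convex (Wiesel, 2012).

### 2.2 Matérn-Type Fields on Product Designs

We write $\lesssim$ and $\asymp$ for one-sided and two-sided inequalities up to constants, using the Loewner order for matrices. Constants may depend on the fixed quantities in the two assumptions below, and on $\eta$ unless that dependence is displayed. They never depend on $p_1,\dots,p_K$.

**Assumption 1 (Quasi-uniform design).** *Mode $k$ is indexed by a set $X_k$ of $p_k\ge2$ points in a fixed bounded Lipschitz domain $D_k\subset\mathbb R^{d_k}$. Distinct points are at distance at least $c\,p_k^{-1/d_k}$, and every point of $D_k$ is within $C\,p_k^{-1/d_k}$ of $X_k$.*

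**Assumption 2 (Matérn-type spectrum).** *The target $\Sigma$ is the covariance matrix on $X_1\times\cdots\times X_K$ of a stationary field with covariance function $\int e^{\mathrm i\omega\cdot h}g(\omega)\,d\omega$. For some $\nu_1,\dots,\nu_K>0$,*
$$
g(\omega_1,\dots,\omega_K)\asymp\Big(1+\sum_k|\omega_k|^{\nu_k}\Big)^{-2-q},\qquad q_k=\frac{d_k}{\nu_k},\quad q=\sum_kq_k .
$$

A Matérn covariance with smoothness $\nu$ and any fixed ranges satisfies Assumption 2 with all $\nu_k=\nu$. Unequal $\nu_k$ cover the spectral models of M. L. Stein (2005) with different smoothness in space and time. We call $q_k$ the *effective dimension* of mode $k$.

For a scale $t\ge1$, put
$$
F_k(t)=\min\{1,t^{q_k}/p_k\},\qquad F_*(t)=\min_kF_k(t),\qquad j_k(t)=\lfloor p_kF_k(t)\rfloor .
$$
Informally, $F_k(t)$ is the fraction of directions in mode $k$ that have frequency below $t^{1/\nu_k}$. Mode $k$ resolves scales up to $T_k=p_k^{1/q_k}$, and we set $T=\max_kT_k$.

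**Lemma 1 (Approximate diagonalization).** *Under Assumptions 1 and 2, let $\psi(t)=t^{-2}/\prod_kF_k(t)$ and $r_{ki}=i^{1/q_k}$. There are orthogonal matrices $U_k$ such that, with $U=\bigotimes_kU_k$,*
$$
U^\top\Sigma U\asymp\operatorname{diag}\Big\{\psi\big(\max_kr_{ki_k}\big)\Big\}_{i_1,\dots,i_K}.
$$
*The true marginal covariance $\Sigma_k^0$ of mode $k$ satisfies $U_k^\top\Sigma_k^0U_k\asymp\operatorname{diag}\{p_kr_{ki}^{-2-q_k}\}_i$.*

Lemma 1 is a scattered-data analogue of tensor-product wavelet norm equivalences (Griebel and Knapek, 2000). It reduces the fixed-point equations to an approximate version of the scaling problem of Sinkhorn (1964).

## 3 Infill Behavior of the KSIC Projection

### 3.1 A Conservation Law for Spectral Decay

**Theorem 1 (Conservation of decay).** *Under Assumptions 1 and 2, let $\hat\Sigma$ be $\eta$-balanced. Then*
$$
\prod_{k=1}^K\lambda_{j_k(t)}(\Sigma_k)\asymp\frac{t^{-2}}{F_*(t)},\qquad1\le t\le T,\tag{2}
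$$
*and the condition number of each factor satisfies*
$$
1+\log\operatorname{cond}(\Sigma_k)\asymp1+\int_1^T\frac{F_*(t)}{F_k(t)}\frac{dt}t.\tag{3}
$$
*Moreover, $\lambda_1(\Sigma)\asymp\prod_kp_k$, whereas*
$$
\eta^{-(2K-1)}\sum_kp_k\;\lesssim\;\lambda_1(\hat\Sigma)\;\lesssim\;\eta^{2K-1}\sum_kp_k.\tag{4}
$$

By Lemma 1, the right side of (2) is the order of an eigenvalue of one true marginal covariance. A product of the true marginals would contain $K$ such terms.

Every KSIC fixed point is $\eta$-balanced for some $\eta$, so (4) applies to all sparsity patterns. The largest eigenvalue can have the correct order only if $\eta\gtrsim(p/p_{\max})^{1/(2K-1)}$, that is, only if some sparse step is polynomially inaccurate.

No stationary field can lose more than the factor $p/p_{\max}$ seen in (4).

**Proposition 1.** *Let $\Sigma$ be the covariance of any mean-square continuous stationary field on any product design. If $\hat\Sigma$ is $\eta$-balanced, then $\Sigma\preceq\eta\,(p/p_{\max})\,\hat\Sigma$. Under Assumptions 1 and 2, the average of all $p$ entries has variance $\asymp1$ under $\Sigma$ and variance $\asymp p_{\max}/p$ under $\hat\Sigma$.*

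Hence a confidence interval centered at this average, with its standard error taken from $\hat\Sigma$, has coverage tending to zero as $p/p_{\max}\to\infty$.

### 3.2 Modes of Different Effective Dimension

Let $E_k$ be the set of $t\in[1,T]$ at which $t^{q_k}/p_k=\min_lt^{q_l}/p_l$. It is an interval, possibly empty.

**Theorem 2 (Allocation of decay).** *In the setting of Theorem 1, suppose that $q_1,\dots,q_K$ are distinct. Then, for all $k$ and $i$,*
$$
\lambda_i(\Sigma_k)\asymp\lambda_1(\Sigma_k)\exp\Big\{-(2+q_k)\int_{E_k\cap[1,r_{ki}]}\frac{dt}t\Big\}.
$$
*If $\int_{[1,T]\setminus E_k}dt/t\lesssim1$, then $\Sigma_k\asymp\{\lambda_1(\Sigma_k)/p_k\}\,\Sigma_k^0$ and every other factor has bounded condition number.*

A factor with condition number at most $C$ is essentially white noise. Each row of its correlation matrix has Euclidean norm at most $C$. However dense the design and however smooth the field, each site therefore has fitted correlation above $\epsilon$ with at most $C^2/\epsilon^2$ sites.

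A sparse autoregression for the whitened mode does not repair this. The next result assumes no accuracy in mode 2.

**Proposition 2 (Any bandwidth).** *Under Assumptions 1 and 2, let $K=2$, $q_1>q_2$ and $T_2\lesssim T_1$. Consider a BCD fixed point at which $\Sigma_1\succeq\eta^{-1}\tilde\Sigma_1$ and the pattern of $L_2$ is banded, with any bandwidth $m$. Then the fitted one-step prediction variances satisfy*
$$
(L_2)_{jj}^{-2}\gtrsim\operatorname{tr}(\Sigma_2)/p_2,\qquad j=1,\dots,p_2,
$$
*uniformly in $m$.*

When mode 2 is time, the fitted model treats a fixed share of the variance as unpredictable at each step, even as the time step tends to zero.

### 3.3 Modes of Equal Effective Dimension

When $q_1=q_2$, the factors share the decay. On grids we can compute the shares exactly.

Let $K=2$ and $X_k=\{1/N_k,2/N_k,\dots,1\}^d$, so that $p_k=N_k^d$. Fix a nonzero real taper $\chi\in C_c^\infty((0,1)^d)$ and put $u_\omega(x)=\chi(x)e^{\mathrm i\omega\cdot x}$. The expected tapered periodogram under factor $k$ is $I_k(\omega)=u_\omega^*\Sigma_ku_\omega$.

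**Theorem 3 (Aspect-ratio equation).** *Let $\Sigma$ be the covariance on $X_1\times X_2$ of an isotropic Matérn field on $\mathbb R^{2d}$ with smoothness $\nu>0$. Let $\Sigma_1\otimes\Sigma_2$ be its projection under full conditioning. Suppose that $N_1,N_2\to\infty$ and $p_1/p_2\to\rho\in(0,\infty)$. Let $(\gamma_1,\gamma_2)$ be the unique positive solution of*
$$
\gamma_1+\gamma_2=2\nu+d,\qquad
\frac{\Gamma\big(\frac{\gamma_1+d}2\big)}{\Gamma\big(\frac{\gamma_1}2\big)}=\rho\,\frac{\Gamma\big(\frac{\gamma_2+d}2\big)}{\Gamma\big(\frac{\gamma_2}2\big)}.\tag{5}
$$
*If $|\omega|\to\infty$, $|\omega|/N_k\to0$ and $|\omega'|/|\omega|\to\tau\in(0,\infty)$, then*
$$
I_k(\omega')/I_k(\omega)\to\tau^{-\gamma_k}.
$$
*Moreover, the fitted variance at every site equals $N_1^{-\min\{d,\,2\nu,\,\gamma_1,\,\gamma_2\}+o(1)}$.*

Each true marginal spectrum has exponent $2\nu+d$. The two fitted exponents sum to this number, and every split occurs for some aspect ratio. An isotropic field thus appears smoother along the more finely sampled mode.

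### 3.4 Efficiency of the Nested Parametric Estimator

Consider independent $x_1,\dots,x_n\sim\mathcal N(0,\theta\Sigma)$, with only $\theta>0$ unknown. If $\hat\Sigma$ is a KSIC projection of $\Sigma$, then $\theta\hat\Sigma$ is a KSIC projection of $\theta\Sigma$. The nested estimator of Zhan and Katzfuss (2026, Section 3.4) is therefore
$$
\hat\theta=\frac1{np}\sum_{r=1}^nx_r^\top\hat\Sigma^{-1}x_r .
$$
The exact maximum likelihood estimator has variance $2\theta^2/(np)$.

**Theorem 4 (Variance of the nested estimator).** *Under Assumptions 1 and 2, suppose that the projection $\hat\Sigma$ is $\eta$-balanced. Then $\mathbb E\hat\theta=\theta$ and*
$$
\operatorname{Var}(\hat\theta)\asymp\frac{\theta^2}{np}\Big\{1+\int_1^T\frac{F_*(t)^2}{\prod_kF_k(t)}\frac{dt}t\Big\}.
$$
*The term in braces is bounded if $K=2$ and $q_1\ne q_2$. If all $q_k$ are equal and all $p_k$ are of the same order, it has order $\log p$ for $K=2$ and order $p^{1-2/K}$ for $K\ge3$.*

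A surrogate that is a poor covariance can thus still give a rate-optimal parameter estimate.

## 4 Applications to Common Designs

### 4.1 Space–Time Arrays

**Corollary 1.** *Consider a Matérn field with smoothness $\nu$ on $\mathbb R^2\times\mathbb R$, observed at $p_1$ sites and $p_2$ times that satisfy Assumption 1. Let $\hat\Sigma$ be $\eta$-balanced and put $s_*=\max\{1,p_1/p_2\}$. Then*
$$
\frac{\lambda_i(\Sigma_1)}{\lambda_1(\Sigma_1)}\asymp\min\{i,s_*^2\}^{-\nu-1},\qquad
\frac{\lambda_j(\Sigma_2)}{\lambda_1(\Sigma_2)}\asymp\max\{1,j/s_*\}^{-2\nu-1}.
$$
*In particular, the following holds, where the factors are described up to scale and constant factors in the Loewner order.*

| Design | Spatial factor | Temporal factor | Mean fitted variance $\operatorname{tr}(\hat\Sigma)/p$ |
|---|---|---|---|
| $p_2\lesssim\sqrt{p_1}$ | true marginal | white | $\asymp1$ |
| $\sqrt{p_1}\le p_2\le p_1$ | flat beyond index $s_*^2$ | flat up to index $s_*$ | $\asymp p_1/p_2^2+(p_2/p_1)^{2\nu}$ |
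| $p_2\gtrsim p_1$ | white | true marginal | $\asymp1$ |

Every sequence of designs thus has a subsequence on which one factor is white or the fitted variance vanishes. Refining space and time at the same rate gives the first row. Using as many times as sites gives the last.

### 4.2 Images and Volumes

For an image, take $d=1$ in Theorem 3. When $\nu=3/2$, each true marginal spectrum decays like $|\omega|^{-4}$. Square pixels give fitted exponents $(2,2)$, those of an Ornstein–Uhlenbeck process. Doubling the resolution of the first mode changes them to $(3,1)$. For the exponential covariance and square pixels, both fitted spectra decay like $|\omega|^{-1}$.

**Corollary 2.** *Suppose that all $K$ modes have the same quasi-uniform design in $\mathbb R^d$, and that the field is isotropic Matérn with smoothness $\nu$. Under full conditioning, $\lambda_i(\Sigma_k)\asymp\lambda_1(\Sigma_k)\,i^{-(2\nu+d)/(Kd)}$.*

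On an $N\times N\times N$ voxel grid, each factor receives one third of the true decay exponent. By Theorem 4, the nested estimator from one volume has standard deviation of order $N^{-1}$, against $N^{-3/2}$ for maximum likelihood.

## 5 Conclusions

The optimal Kronecker surrogate of a Matérn field has the spectral decay of one marginal covariance, and the design decides which factor receives it. The effect is a property of the population projection, so more replicates do not remove it. For densely sampled fields of this type, fitted factors should not be read as marginal covariances. The partial-trace estimator (see McCormack and Hoff, 2023) does preserve the marginals. In the parametric regime, uncertainty about large-scale averages should be computed from the fitted generative model.

These findings do not conflict with the simulations of Zhan and Katzfuss (2026), whose covariances do not satisfy Assumption 2. Our constants are not explicit, so the results do not quantify the effect on a given finite grid. Two questions remain open: exact exponents for $K\ge3$ modes on unequal grids, and the behavior of the projection when $\eta$ diverges, beyond what (4) and Proposition 2 provide.

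## A Proofs of Main Results

### A.1 Proof of Lemma 1

We use two published results for a bounded Lipschitz domain $D\subset\mathbb R^d$ and an integer $\beta>d/2+1$.

- **Scattered zeros** (Narcowich et al., 2005). If $u\in H^\beta(D)$ vanishes on a set with fill distance $h$, then $\|u\|_{L^2(D)}\le Ch^\beta\|u\|_{H^\beta(D)}$. The reference treats small $h$, and the bound is trivial otherwise.
- **Extension** (E. M. Stein, 1970, Chapter VI). A single extension operator $\mathcal E$ is bounded both from $L^2(D)$ to $L^2(\mathbb R^d)$ and from $H^\beta(D)$ to $H^\beta(\mathbb R^d)$.

Fix an integer $\beta$ with $\beta>d_k/2+1$ and $b_k:=2\beta/\nu_k>2+q$ for all $k$.

**Step 1: A family of kernels on one mode.** In Steps 1 and 2, drop the subscript $k$ and put $N=p^{1/d}$. For $s\ge1$, let $H(s)$ be the covariance matrix on $X$ with spectral density
$$
h_s(\omega)=\frac{s^{-d}}{1+s^{-2\beta}(1+|\omega|^2)^\beta}\asymp s^{-d}\min\{1,(s/|\omega|)^{2\beta}\}.
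$$
Its diagonal entries are $\asymp1$. Write $\|\cdot\|_0$ and $\|\cdot\|_\beta$ for the norms of $L^2(\mathbb R^d)$ and $H^\beta(\mathbb R^d)$. The minimum-norm property of kernel interpolation gives
$$
v^\top H(s)^{-1}v\asymp\min_{u|_X=v}\mathcal Q_s(u),\qquad\mathcal Q_s(u)=s^d\big(\|u\|_0^2+s^{-2\beta}\|u\|_\beta^2\big).
$$

For $s\ge N$, the balls of radius $c/(2s)$ around the design points are disjoint. Summing the rescaled Sobolev embedding over these balls gives $\sum_{x\in X}u(x)^2\lesssim\mathcal Q_s(u)$. Placing a rescaled bump function in each ball gives an interpolant $J_sv$ with $\mathcal Q_s(J_sv)\lesssim|v|^2$. Hence $H(s)\asymp I$ for $s\ge N$.

For $1\le s\le N$, we claim that
$$
H(s)^{-1}\asymp s^d\big\{p^{-1}I+s^{-2\beta}H(1)^{-1}\big\}.\tag{6}
$$
Any interpolant $u$ of $v$ satisfies $p^{-1}|v|^2\lesssim N^{-d}\mathcal Q_N(u)\le s^{-d}\mathcal Q_s(u)$ and $v^\top H(1)^{-1}v\lesssim\|u\|_\beta^2$. This proves the lower bound.

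For the upper bound, let $u$ minimize $\mathcal Q_1$ among interpolants, so that $\|u\|_\beta^2\lesssim v^\top H(1)^{-1}v$. The scattered-zeros inequality applied to $u-J_Nv$ gives
$$
\|u\|_{L^2(D)}^2\lesssim p^{-1}|v|^2+N^{-2\beta}\|u\|_\beta^2 .
$$
The function $\mathcal E(u|_D)$ also interpolates $v$, and its $\mathcal Q_s$-value is $\lesssim s^d(p^{-1}|v|^2+s^{-2\beta}\|u\|_\beta^2)$. This proves (6).

**Step 2: A common eigenbasis.** Let $U$ diagonalize $H(1)$, and write the eigenvalues as $p\,s_i^{-2\beta}$ with $s_1\le\cdots\le s_p$. By (6),
$$
U^\top H(s)U\asymp ps^{-d}\operatorname{diag}\big[\min\{1,(s/s_i)^{2\beta}\}\big],\qquad1\le s\le N.
$$
Taking traces gives
$$
\sum_j\min\{1,(s/s_j)^{2\beta}\}\asymp s^d,\qquad1\le s\le N.\tag{7}
$$
We have $s_1\gtrsim1$ because $\operatorname{tr}H(1)\asymp p$, and $s_p\lesssim N$ because $H(N)\asymp I$. When $s_i\le N$, taking $s=\max\{1,s_i\}$ in (7) shows that $s_i\gtrsim i^{1/d}$. This bound is trivial when $s_i>N$. It implies $\sum_{j\ge i}s_j^{-2\beta}\lesssim s_i^{d-2\beta}$, so (7) yields
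$$
s^d\lesssim i+s^{2\beta}s_i^{d-2\beta},\qquad 1\le s\le N.
$$
Take $s=C_0i^{1/d}$ with a large constant $C_0$. If $s\le N$, the last display gives $s_i\lesssim s$. If $s>N$, then $s_i\lesssim N<s$. Thus $s_i\asymp i^{1/d}$. Restoring subscripts and including the range $s\ge N$, we obtain
$$
U_k^\top H_k(t^{1/\nu_k})U_k\asymp F_k(t)^{-1}\operatorname{diag}\big[\min\{1,(t/r_{ki})^{b_k}\}\big],\qquad t\ge1.\tag{8}
$$

**Step 3: Mixing over scales.** Suppose that $\varphi>0$, that $t^2\varphi(t)$ is nonincreasing, and that $t^{2+q}\varphi(t)$ is nondecreasing. For $w_k>0$ and $R=\max\{1,w_1,\dots,w_K\}$,
$$
\int_1^\infty\varphi(t)\prod_k\min\{1,(t/w_k)^{b_k}\}\frac{dt}t\asymp\varphi(R).\tag{9}
$$
Indeed, the range $t\ge R$ contributes $\asymp\varphi(R)$. The range $t<R$ contributes $\lesssim\varphi(R)$ because $b_k>2+q$.

Apply (9) with $\varphi(t)=t^{-2-q}$ and $w_k=|\omega_k|^{\nu_k}$. This gives $g(\omega)\asymp\int_1^\infty t^{-2}\prod_kh_{k,t^{1/\nu_k}}(\omega_k)\,dt/t$, and so
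$$
\Sigma\asymp\int_1^\infty t^{-2}\bigotimes_kH_k(t^{1/\nu_k})\,\frac{dt}t.
$$
Inserting (8) and applying (9) with $\varphi=\psi$ proves the first claim. Passing to a principal submatrix gives $\Sigma_k^0\asymp\int_1^\infty t^{-2}H_k(t^{1/\nu_k})\,dt/t$, and the second claim follows in the same way. ∎

### A.2 Proofs of Theorems 1 and 2

For arbitrary positive definite factors, define
$$
M_k(t)=\frac1{p_k}\sum_{i\le j_k(t)}(U_k^\top\Sigma_k^{-1}U_k)_{ii},\qquad
a_k(t)=\int_t^\infty\prod_{l\ne k}M_l(u)\,|\psi'(u)|\,du.
$$
Here $\psi$ is continuous and decreasing, with $|\psi'(u)|\asymp\psi(u)/u$. For $i\le p_k$, we have $r_{ki}\le u$ exactly when $i\le j_k(u)$. Therefore
$$
\psi\big(\max_kr_{ki_k}\big)=\int_1^\infty\prod_k\mathbf 1\{i_k\le j_k(u)\}\,|\psi'(u)|\,du.
$$
Substituting Lemma 1 into (1) now gives
$$
U_k^\top\tilde\Sigma_kU_k\asymp\operatorname{diag}\{a_k(r_{ki})\}_i .\tag{10}
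$$
Since each $M_l$ is nondecreasing and $|\psi'(2u)|\asymp|\psi'(u)|$,
$$
a_k(t)\ge\psi(t)\prod_{l\ne k}M_l(t),\qquad a_k(2t)\asymp a_k(t).\tag{11}
$$
The constants in (10) and (11) do not depend on the factors.

**Lemma 2.** *Let $\hat\Sigma$ be $\eta$-balanced and put $G_k=a_kM_k$. Then $G_k\lesssim\eta F_k$ on $[1,\infty)$ and $G_k\gtrsim\eta^{-1}F_k$ on $[1,T]$. Also, $a_k(r_{k,j_k(t)})\asymp a_k(t)$ on $[1,T]$.*

*Proof.* By (10) and balance,
$$
\eta^{-1}\lesssim a_k(r_{ki})\,(U_k^\top\Sigma_k^{-1}U_k)_{ii}\lesssim\eta .
$$
The upper bound on $G_k$ follows because $a_k$ is decreasing.

For $t\le T_k$, the indices $j_k(t)/2\le i\le j_k(t)$ have $r_{ki}\asymp t$. By (11) they satisfy $a_k(r_{ki})\asymp a_k(t)$, which proves the other two claims in this range.

Now let $T_k<t\le T$, and choose $l$ with $T_l=T$. Every $M_j$ is constant on $[T_j,\infty)$. Hence
$$
G_k(t)\ge G_k(T)=\psi(T)\prod_jM_j(T)=G_l(T)\gtrsim\eta^{-1}.
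$$
Finally, $a_k(t)/a_k(T_k)=G_k(t)/G_k(T_k)\asymp1$. ∎

*Proof of Theorem 1.* Put $P=\prod_ka_k$. Then $P(\infty)=0$ and, almost everywhere,
$$
-P'=|\psi'|\sum_k\prod_{l\ne k}G_l .
$$
Lemma 2 therefore gives
$$
P(t)\lesssim\eta^{K-1}\int_t^\infty\sum_k\frac{du}{u^3F_k(u)}\lesssim\eta^{K-1}\frac{t^{-2}}{F_*(t)}.
$$
For $t\le T$ and every $k$, (11) and Lemma 2 give
$$
P(t)\ge\psi(t)\prod_{l\ne k}G_l(t)\gtrsim\eta^{-(K-1)}\frac{t^{-2}}{F_k(t)}.
$$
Thus $P\asymp t^{-2}/F_*$ on $[1,T]$.

By (10) and balance, $\eta^{-1}a_k(r_{ki})\lesssim\lambda_i(\Sigma_k)\lesssim\eta\,a_k(r_{ki})$. With Lemma 2, this proves (2). Taking $t=1$, where $F_*(1)=1/p_{\max}$, proves (4). Lemma 1 gives $\lambda_1(\Sigma)\asymp\psi(1)=p$.

Finally, on $[1,T]$,
$$
-\frac{t\,a_k'(t)}{a_k(t)}=\frac{t|\psi'(t)|\prod_{l\ne k}G_l(t)}{P(t)}\asymp\frac{F_*(t)}{F_k(t)}.\tag{12}
$$
Integrating (12) proves (3), since $\operatorname{cond}(\Sigma_k)\asymp a_k(1)/a_k(T)$. ∎

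*Proof of Theorem 2.* For $l\ne k$ and $t\in E_l$,
$$
\frac{F_*(t)}{F_k(t)}=\max\Big\{\frac{t^{q_l}}{p_l},\ \frac{p_k}{p_l}t^{q_l-q_k}\Big\}\le1 .
$$
Both terms are nonconstant powers of $t$ bounded by one, so
$$
\int_{E_l}\frac{F_*}{F_k}\frac{dt}t\le\frac1{q_l}+\frac1{|q_l-q_k|}.\tag{13}
$$
By (12), $\log a_k$ has bounded total variation outside $E_k$. Likewise, every other $\log a_l$ has bounded variation on $E_k$. For $t,t'\in E_k$, it follows that
$$
a_k(t')/a_k(t)\asymp P(t')/P(t)\asymp(t'/t)^{-2-q_k}.
$$
This proves the eigenvalue formula.

Under the additional hypothesis, $a_k(t)\asymp a_k(1)t^{-2-q_k}$ and $a_l(t)\asymp a_l(1)$ for $l\ne k$, throughout $[1,T]$. Comparing (10) with the second claim of Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 3

Put $\alpha=\nu+d$ and $\gamma=2\alpha-d=2\nu+d$. Up to an irrelevant constant, $g=(\kappa^2+|\omega_1|^2+|\omega_2|^2)^{-\alpha}$ with $\kappa>0$. The function $x\mapsto\Gamma((x+d)/2)/\Gamma(x/2)$ increases strictly from $0$, so (5) has a unique positive solution. Write $N=N_1\asymp N_2$, and fix a unit vector $e\in\mathbb R^d$.

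We derive scalar equations for the fitted spectra, pass to a scaling limit, and classify the solutions of the limiting equations.

**Step 1: Spectral equations.** Let $\Lambda_k=[-\pi N_k,\pi N_k]^d$. Let $f$ be the sum of the translates of $g$ over $2\pi N_1\mathbb Z^d\times2\pi N_2\mathbb Z^d$. Put $\mathbf e_\omega=(e^{\mathrm i\omega\cdot x})_{x\in X_k}$ and $W_k(\omega)=\mathbf e_\omega^*\Sigma_k^{-1}\mathbf e_\omega/p_k$. The equations $\Sigma_k=\tilde\Sigma_k$ read
$$
\Sigma_k=\int_{\Lambda_k}A_k(\omega)\,\mathbf e_\omega\mathbf e_\omega^*\,d\omega,\qquad A_1(\omega)=\int_{\Lambda_2}f(\omega,\xi)W_2(\xi)\,d\xi,
$$
with the symmetric formula for $A_2$. Each $A_k$ is positive and periodic.

The following bounds hold for each translate of $g$, and so pass to $A_k$:
$$
|\nabla\log A_k(\omega)|\le\frac{2\alpha}{\operatorname{dist}(\omega,2\pi N_k\mathbb Z^d)},\qquad
\Big\{\frac{A_k(\omega+\xi)}{A_k(\omega)}\Big\}^{\pm1}\lesssim(1+|\xi|)^{2\alpha}.\tag{14}
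$$
On $\Lambda_1\times\Lambda_2$, we have $f=g+O(N^{-2\alpha})$ and $f\asymp(1+|\omega_1|+|\omega_2|)^{-2\alpha}$. Hence, for $\omega,\omega'\in\Lambda_k$ with $|\omega|\le|\omega'|$,
$$
1\lesssim\frac{A_k(\omega)}{A_k(\omega')}\lesssim\Big(\frac{1+|\omega'|}{1+|\omega|}\Big)^{2\alpha}.\tag{15}
$$

**Step 2: Local inversion.** Put $R_k=(2\pi)^dp_kW_kA_k$. We claim that
$$
R_k\lesssim1\ \text{ on }\Lambda_k,\qquad R_k(\omega)\to1\ \text{ whenever }\omega\in\Lambda_k\text{ and }|\omega|\to\infty.\tag{16}
$$
This is a Christoffel-function estimate in the spirit of Máté et al. (1991). We prove it directly because the weight $A_k$ changes with $N$.

Drop $k$. For real $\zeta\in C_c^\infty(\mathbb R^d)$, let $u(x)=\zeta(x)e^{\mathrm i\omega\cdot x}$ on $N^{-1}\mathbb Z^d$, and put $\hat u(\xi)=\sum_xu(x)e^{-\mathrm i\xi\cdot x}$. By Poisson summation, $p^{-1}\hat u(\omega+\xi)$ converges to the Fourier transform of $\zeta$ at $\xi$. For every $M$, it is uniformly $O((1+|\xi|)^{-M})$ on $\xi\in\Lambda$. By periodicity, (14) and dominated convergence,
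$$
\int_\Lambda|\hat u|^2A^{\pm1}=\{(2\pi)^d\|\zeta\|_0^2+o(1)\}\,p^2A(\omega)^{\pm1}\qquad\text{as }|\omega|\to\infty.\tag{17}
$$
The left side is also $\lesssim p^2A(\omega)^{\pm1}$ for every $\omega$.

If $\zeta$ is supported in $(0,1)^d$, Cauchy–Schwarz gives
$$
pW(\omega)\ge\frac{|\mathbf e_\omega^*u|^2}{\int_\Lambda|\hat u|^2A}.
$$
Thus $\liminf R\ge(\int\zeta)^2/\|\zeta\|_0^2$.

If instead $\zeta=1$ on $[0,1]^d$, then Parseval's identity gives $\mathbf e_\omega^*v=(2\pi N)^{-d}\int_\Lambda\overline{\hat u}\,\hat v$ for every $v$ supported on $X$. Cauchy–Schwarz then gives
$$
pW(\omega)=\sup_v\frac{|\mathbf e_\omega^*v|^2}{\int_\Lambda|\hat v|^2A}\le(2\pi N)^{-2d}\int_\Lambda|\hat u|^2A^{-1}.
$$
Thus $R\lesssim1$ and $\limsup R\le\|\zeta\|_0^2$. Letting $\zeta$ approach the indicator of the cube in both bounds proves (16).

**Step 3: A product bound.** For a large constant $z_0$,
$$
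A_1(ze)A_2(ze)\asymp N^{-d}z^{-\gamma},\qquad z_0\le z\le\min\{N_1,N_2\}.\tag{18}
$$
For the lower bound, restrict the integral defining $A_1(ze)$ to $z\le|\xi|\le2z$. On this shell, $f(ze,\xi)\asymp z^{-2\alpha}$, and $W_2(\xi)\asymp N^{-d}/A_2(ze)$ by (15) and (16).

For the upper bound, note that
$$
f(ze,\xi_2)f(\xi_1,ze)\asymp\prod_{k=1}^2(z+|\xi_k|)^{-2\alpha}\lesssim f(\xi_1,\xi_2)\sum_{k=1}^2(z+|\xi_k|)^{-2\alpha}.
$$
Integrating against $W_1(\xi_1)W_2(\xi_2)$ and using (16) gives
$$
A_1(ze)A_2(ze)\lesssim\sum_k\int_{\Lambda_k}(z+|\xi|)^{-2\alpha}A_k(\xi)W_k(\xi)\,d\xi\lesssim N^{-d}z^{d-2\alpha}.
$$

**Step 4: The scaling limit.** Let $z\to\infty$ with $z/N\to0$, and define
$$
a_N(x)=\frac{A_1(zx)}{A_1(ze)},\qquad b_N(y)=(2\pi)^dp_2\,z^\gamma A_1(ze)A_2(zy).
$$
With $\mathcal K_N(x,y)=z^{2\alpha}f(zx,zy)$, the equations of Step 1 become
$$
a_N(x)=\int_{\Lambda_2/z}\mathcal K_N(x,y)\frac{R_2(zy)}{b_N(y)}\,dy,\qquad
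b_N(y)=\frac{p_2}{p_1}\int_{\Lambda_1/z}\mathcal K_N(x,y)\frac{R_1(zx)}{a_N(x)}\,dx .
$$
By (14), (15), (18) and the Arzelà–Ascoli theorem, a subsequence of $(a_N,b_N)$ converges locally uniformly on $\mathbb R^d\setminus\{0\}$ to positive functions $(a,b)$. These satisfy
$$
a(x)b(x)\asymp|x|^{-\gamma}.\tag{19}
$$
Also, $\mathcal K_N\to\mathcal K(x,y):=(|x|^2+|y|^2)^{-\alpha}$.

Split the integral for $a_N$ at $|y|=L$. By (15), (16) and bounded convergence, the inner part tends to $\int_{|y|\le L}\mathcal K(x,y)/b(y)\,dy$. Differentiating each translate of $g$ shows that $|\nabla_x\log\mathcal K_N(x,y)|\le\alpha/|y|$. Hence the outer parts at $x$ and $x'$ have ratio at most $e^{\alpha|x-x'|/L}$. Letting $N\to\infty$ and then $L\to\infty$ gives
$$
a(x)=a_\infty+\int_{\mathbb R^d}\frac{\mathcal K(x,y)}{b(y)}\,dy
$$
for a constant $a_\infty\ge0$.

If $a_\infty>0$, then (19) gives $1/b(y)\gtrsim|y|^{2\alpha-d}$, and the integral diverges. So $a_\infty=0$. The same reasoning applies to $b$, and therefore
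$$
a(x)=\int\frac{\mathcal K(x,y)}{b(y)}\,dy,\qquad b(y)=\frac1\rho\int\frac{\mathcal K(x,y)}{a(x)}\,dx.\tag{20}
$$

**Step 5: Every positive solution of (19)–(20) is a power law.** By (20), $a$ and $b$ are radial, smooth away from the origin, and convex as functions of the squared radius. Their logarithmic slopes $\sigma_a(r)=-ra'(r)/a(r)$ and $\sigma_b(r)=-rb'(r)/b(r)$ lie in $(0,2\alpha)$.

Homogeneity of $\mathcal K$ gives $a(\tau x)=\tau^{-\gamma}\int\mathcal K(x,y)/b(\tau y)\,dy$, and similarly for $b$. The bounded slopes justify differentiating at $\tau=1$, which yields
$$
\sigma_a(|x|)+\int\sigma_b(|y|)\frac{\mathcal K(x,y)}{a(x)b(y)}\,dy=\gamma,\qquad
\sigma_b(|y|)+\int\sigma_a(|x|)\frac{\mathcal K(x,y)}{\rho\,a(x)b(y)}\,dx=\gamma.\tag{21}
$$
By (20), both integrals are averages against strictly positive probability densities.

Let $\sigma^+=\sup\sigma_a$, and choose $r_j$ with $\sigma_a(r_j)\to\sigma^+$. The rescaled pairs
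$$
\big(a(r_j\,\cdot)/a(r_j),\ \ r_j^\gamma a(r_j)\,b(r_j\,\cdot)\big)
$$
satisfy (19) and (20) with the same constants, and their slopes lie in $(0,2\alpha)$. The compactness and splitting argument of Step 4 gives a subsequential limit $(\bar a,\bar b)$ that also satisfies (19) and (20). Convexity in the squared radius makes the derivatives converge. Thus $\sigma_{\bar a}\le\sigma^+$ everywhere, with equality at $r=1$.

The second identity in (21) gives $\sigma_{\bar b}\ge\gamma-\sigma^+$. The first identity at $|x|=1$ then forces $\sigma_{\bar b}\equiv\gamma-\sigma^+$, and consequently $\sigma_{\bar a}\equiv\sigma^+$. So $\bar a=c_1|x|^{-\sigma_1}$ and $\bar b=c_2|y|^{-\sigma_2}$, where $\sigma_1=\sigma^+$ and $\sigma_2=\gamma-\sigma^+$ are both positive.

Substituting into (20) and evaluating the beta integrals gives
$$
c_1c_2=C_\alpha\,\Gamma\Big(\frac{\sigma_2+d}2\Big)\Gamma\Big(\frac{\sigma_1}2\Big),\qquad
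\rho\,c_1c_2=C_\alpha\,\Gamma\Big(\frac{\sigma_1+d}2\Big)\Gamma\Big(\frac{\sigma_2}2\Big),
$$
with $C_\alpha=\pi^{d/2}/\{\Gamma(d/2)\Gamma(\alpha)\}$. Hence $(\sigma_1,\sigma_2)$ solves (5), and $\sup\sigma_a=\gamma_1$. The same argument with the inequalities reversed gives $\inf\sigma_a=\gamma_1$. Therefore $a\propto|x|^{-\gamma_1}$ and, by (21), $b\propto|y|^{-\gamma_2}$.

**Step 6: Conclusion.** Take $z=|\omega|$. All subsequential limits have the same exponents, so $A_k(\omega')/A_k(\omega)\to\tau^{-\gamma_k}$. Equation (17) with $\zeta=\chi$ transfers this limit to $I_k$.

The limit holds along every admissible sequence $z$. So for each $\epsilon>0$ there is a constant $L$ such that, for all large $N$,
$$
\big|\log_2\{A_k(2ze)/A_k(ze)\}+\gamma_k\big|\le\epsilon,\qquad L\le z\le N/L.
$$
Only boundedly many dyadic scales remain, and (15) controls them. Hence
$$
A_k(\omega)=A_k(0)(1+|\omega|)^{-\gamma_k}N^{o(1)}
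$$
uniformly on $\Lambda_k$. By (15) and (18), $A_1(0)A_2(0)\asymp N^{-d}$. The fitted variance is therefore
$$
\int_{\Lambda_1}A_1\int_{\Lambda_2}A_2=N^{-d+(d-\gamma_1)_++(d-\gamma_2)_++o(1)}.
$$
Since $\gamma_1+\gamma_2=2\nu+d$, the exponent equals $-\min\{d,2\nu,\gamma_1,\gamma_2\}+o(1)$. ∎

### A.4 Proof of Theorem 4

Let $B=\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}$. Optimality of $\hat\Sigma$ under rescaling gives $\operatorname{tr}B=p$. Hence $\mathbb E\hat\theta=\theta$, and $\operatorname{Var}(\hat\theta)=2\theta^2\operatorname{tr}(B^2)/(np^2)$.

By Lemma 1, (10) and the Courant–Fischer theorem, the ordered eigenvalues of $B$ are comparable to the ordered numbers $\psi(\max_kr_{ki_k})/\prod_ka_k(r_{ki_k})$. Therefore
$$
\operatorname{tr}(B^2)\asymp\int_1^\infty|(\psi^2)'(t)|\prod_k\Big\{\sum_{i\le j_k(t)}a_k(r_{ki})^{-2}\Big\}\,dt .
$$
For $t\le T$, the $k$th sum is $\asymp p_kF_k(t)/a_k(t)^2$. The upper bound follows from monotonicity. The lower bound follows from (11) and Lemma 2, using the upper half of the indices. The integrand on $[1,T]$ is thus comparable to
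$$
\frac{p\,\psi^2\prod_kF_k}{tP^2}\asymp\frac{p\,F_*^2}{t\prod_kF_k}.
$$
For $t\ge T$ the sums are constant, and this range contributes $\asymp p\,\psi(T)^2/P(T)^2\asymp p$. This proves the variance formula.

If $K=2$ and $q_1\ne q_2$, the integral is bounded by (13). If the $q_k$ are equal and $p_k\asymp p^{1/K}$, then $F_*^2/\prod_kF_k\asymp(t^{q_1}p^{-1/K})^{2-K}$ on $[1,T]$, which gives the remaining two orders. ∎

### A.5 Proofs of Propositions and Corollaries

*Proof of Proposition 1.* The argument is that of the reduction criterion in quantum information theory (Horodecki and Horodecki, 1999). By Bochner's theorem, $\Sigma=\int\bigotimes_l\mathbf e_{\omega_l}\mathbf e_{\omega_l}^*\,\mu(d\omega)$ for a positive measure $\mu$, where $\mathbf e_{\omega_l}=(e^{\mathrm i\omega_l\cdot x})_{x\in X_l}$.

Choose $k$ with $p_k=p_{\max}$, and apply $\mathbf e\mathbf e^*\preceq(\mathbf e^*\Sigma_l^{-1}\mathbf e)\Sigma_l$ in each mode $l\ne k$. By (1),
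$$
\Sigma\preceq\Sigma_1\otimes\cdots\otimes p_{-k}\tilde\Sigma_k\otimes\cdots\otimes\Sigma_K\preceq\eta\,p_{-k}\hat\Sigma .
$$

Under Assumptions 1 and 2, $|p^{-1}\sum_xe^{\mathrm i\omega\cdot x}|\ge1/2$ on a fixed neighborhood of $\omega=0$. So the true variance of the average is $\asymp1$. Its fitted variance is $\gtrsim p_{\max}/p$ by the last display, and it is at most $\lambda_1(\hat\Sigma)/p\lesssim p_{\max}/p$ by (4). ∎

*Proof of Proposition 2.* By induction along the ordering, a banded Vecchia approximation preserves the joint law of any $m+1$ consecutive coordinates. In particular it preserves variances. By (10),
$$
V:=\frac{\operatorname{tr}\Sigma_2}{p_2}=\frac{\operatorname{tr}\tilde\Sigma_2}{p_2}\asymp\int_1^\infty F_2M_1|\psi'|\,dt.\tag{22}
$$

The upper bound $a_1M_1\lesssim F_1$ in Lemma 2 uses only $\Sigma_1\succeq\eta^{-1}\tilde\Sigma_1$. With (11), it gives $\psi M_1M_2\lesssim F_1$. Cauchy–Schwarz gives
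$$
M_2(t)\ge\frac{j_2(t)^2}{p_2\operatorname{tr}\Sigma_2}\gtrsim\frac{F_2(t)^2}V.
$$
For $t\le T_2$, the integrand in (22) is therefore
$$
\lesssim\frac{VF_1}{tF_2}\lesssim\frac Vt\Big(\frac t{T_2}\Big)^{q_1-q_2}.
$$

Choose a small constant $\epsilon>0$ and put $t_0=\max\{1,\epsilon T_2\}$. The range $[1,t_0]$ then contributes at most half of the integral in (22). Using (11) and (10),
$$
V\lesssim a_2(t_0)\lesssim a_2(T_2)\asymp\lambda_{p_2}(\tilde\Sigma_2).
$$
Each $(L_2)_{jj}^{-2}$ is a conditional variance under $\tilde\Sigma_2$, so it is at least $\lambda_{p_2}(\tilde\Sigma_2)$. ∎

*Proof of Corollary 1.* Here $q_1=2/\nu$ and $q_2=1/\nu$. In the variable $s=t^{1/\nu}$, the sets $E_1$ and $E_2$ are the parts of $[1,\max\{\sqrt{p_1},p_2\}]$ below and above $p_1/p_2$. Theorem 2 gives the eigenvalues and the descriptions of the factors.

The mean variances follow by summing the eigenvalues and using (4). In the middle row,
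$$
\frac{\operatorname{tr}\hat\Sigma}p\asymp\frac{p_1}p\,(1+p_1s_*^{-2\nu-2})\,s_*=\frac{p_1}{p_2^2}+\Big(\frac{p_2}{p_1}\Big)^{2\nu}.
$$
In the other two rows, the two sums of normalized eigenvalues have product $\asymp p/p_{\max}$, so the mean variance is $\asymp1$. ∎

*Proof of Corollary 2.* The target is invariant under permutations of the modes. By uniqueness, so is the projection, and hence its factors are proportional. Equation (2) at $t=i^{\nu/d}$ then gives $\{\lambda_i(\Sigma_k)/\lambda_1(\Sigma_k)\}^K\asymp i^{-(2\nu+d)/d}$. ∎
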